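# A short proof of the identifiability of the variance matrix in classical measurement error models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kekeç and Van Keilegom showed that if a bivariate random vector with coordinates bounded from below is observed with independent, centred Gaussian error, then both its law and the error variance matrix are identifiable. Their proof applies a univariate identifiability theorem three times and ends with Fourier inversion.

We give a direct proof. One application of Jensen's inequality identifies the whole variance matrix, and the Weierstrass approximation theorem then identifies the law. The proof works in every dimension, and it allows singular variance matrices and laws without densities or moments.

**MSC2020 subject classifications:** Primary 62E10; secondary 60E10, 62H05.

**Keywords and phrases:** Errors-in-variables, correlated measurement errors, identifiability, Jensen's inequality, Laplace transform.

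## 1. Introduction

When a covariate is measured only once, and with error, the variation in the data has two sources. Correcting for the error requires separating them. In the classical Gaussian model one observes

$$W = X + U, \qquad U \sim N_p(0,\Sigma), \tag{1.1}$$

where $X$ and $U$ are independent random vectors in $\mathbb{R}^p$, and both the law $P^X$ of $X$ and the matrix $\Sigma$ are unknown. Some restriction on $P^X$ is needed, since a Gaussian summand of $X$ could equally be counted as error.

For $p=1$, Matias [6] studied estimation when the error variance is unknown. Schwarz and Van Bellegem [9] proved identifiability when $P^X$ vanishes on a set of positive Lebesgue measure, and Bertrand, Van Keilegom and Legrand [1] proposed an estimator for compactly supported $X$. For $p=2$, Kekeç and Van Keilegom [5, Theorem 2.1] proved identifiability when both coordinates of $X$ are bounded from below. They apply the theorem of [9] to $X_1$, $X_2$ and $X_1+X_2$ in turn, and leave $p>2$ for future research. Theirs is the only earlier proof of this result known to us.

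Related results have other hypotheses. Gassiat, Le Corff and Lehéricy [3] allow an unknown error law, but require two independent blocks of errors and a light-tailed signal satisfying a dependence condition. Nguyen and Nguyen [8] treat univariate location-scale Gaussian mixtures over compact parameter sets.

Here we prove the theorem of [5], for every $p$, without characteristic functions and without any earlier identifiability result. The idea is that the error contributes a term of order $n^2$ to $\log E\,e^{-nk^\top W}$, whereas for $k$ with nonnegative coordinates, $X$ contributes only $O(n)$.

Reading a Gaussian variance from the behaviour of a transform at infinity is not new; see [6] for $p=1$. Closest to our argument is that of H. D. Nguyen [7] for finite Gaussian mixtures, which identifies the quadratic form of the common covariance matrix by a limit and then cancels the Gaussian factor in the moment generating function. In our setting that function need not be finite everywhere, so we use it on one orthant only. Our last step, the substitution $y=e^{-x}$, is the classical proof of uniqueness for Laplace transforms [2, Section XIII.1]. The contribution of this paper is to combine these devices into a complete proof of a few lines.

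Section 2 contains the theorem and its whole proof. Section 3 gives three by-products, none of which is needed for the theorem. Section 4 compares the proof with that of [5].

## 2. Identifiability

Let $\mathcal{P}_p^+$ be the set of probability laws $P$ on $\mathbb{R}^p$ such that

$$\operatorname{supp}(P)\subset[q_1,\infty)\times\cdots\times[q_p,\infty)$$

for some $q\in\mathbb{R}^p$, which may depend on $P$. Let $\Theta_p$ be the set of all symmetric positive semi-definite $p\times p$ matrices. Then $\mathcal{P}_2^+$ is the class $\mathcal{P}_{2,0}$ of [5], and $\Theta_2$ contains their set $\Theta$. The case $p=2$ below therefore contains [5, Theorem 2.1].

We write $\mathbb{N}_0=\{0,1,2,\ldots\}$, and $e_1,\ldots,e_p$ for the standard basis of $\mathbb{R}^p$. We use three textbook facts:

- the Gaussian formula $E\,e^{-k^\top U}=e^{k^\top\Sigma k/2}$ for $U\sim N_p(0,\Sigma)$;
- Jensen's inequality $(EY)^r\le E(Y^r)$ for $Y\ge0$ and $r\ge1$;
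- the Weierstrass theorem that every continuous function on $[0,1]^p$ is a uniform limit of polynomials.

**Theorem 2.1.** *Let $p\ge1$, $P^X,P^{\tilde X}\in\mathcal{P}_p^+$ and $\Sigma,\tilde\Sigma\in\Theta_p$. If*

$$P^X*N_p(0,\Sigma)=P^{\tilde X}*N_p(0,\tilde\Sigma), \tag{2.1}$$

*then $\Sigma=\tilde\Sigma$ and $P^X=P^{\tilde X}$.*

*Proof.* Adding the same constant vector to $X$ and $\tilde X$, we may assume that both have nonnegative coordinates. For $k\in\mathbb{N}_0^p$, the numbers $L(k)=E\,e^{-k^\top X}$ and $\tilde L(k)=E\,e^{-k^\top\tilde X}$ then lie in $(0,1]$. Put $D=(\tilde\Sigma-\Sigma)/2$. Integrating $w\mapsto e^{-k^\top w}$ against both sides of (2.1) gives

$$L(k)=\tilde L(k)\,e^{k^\top Dk}. \tag{2.2}$$

By Jensen's inequality and (2.2) at $nk$,

$$L(k)^n\le L(nk)\le e^{n^2k^\top Dk},\qquad n=1,2,\ldots \tag{2.3}$$

Thus $k^\top Dk\ge n^{-1}\log L(k)$, and letting $n\to\infty$ gives $k^\top Dk\ge0$. Exchanging the two sides of (2.1) gives the opposite inequality, so $k^\top Dk=0$. Taking $k=e_i$ and then $k=e_i+e_j$ shows that $D=0$.

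Now (2.2) says that the vectors $(e^{-X_1},\ldots,e^{-X_p})$ and $(e^{-\tilde X_1},\ldots,e^{-\tilde X_p})$ in $[0,1]^p$ have the same mixed moments. By the Weierstrass theorem they give the same expectation to every continuous function, so they have the same law. Taking logarithms gives $P^X=P^{\tilde X}$. □

**Remark 2.1.** The proof uses (2.1) only through the numbers $E\,e^{-k^\top W}$, $k\in\mathbb{N}_0^p$. These numbers therefore already determine $(P^X,\Sigma)$ in $\mathcal{P}_p^+\times\Theta_p$, although they need not determine the law of $W$ among all laws. For example, when $p=1$, $X=0$ and $\Sigma>0$, they are the moments of a lognormal law, which is not determined by its moments [4].

## 3. Extensions

The same estimate expresses $\Sigma=(\sigma_{ij})$ directly in terms of the law of the observations.

**Corollary 3.1.** *In model (1.1), let $P^X\in\mathcal{P}_p^+$ and put $K(k)=\log E\,e^{-k^\top W}$ for $k\in\mathbb{N}_0^p$. Then, for all $i,j$, as $n\to\infty$,*

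$$\sigma_{ij}=\frac{K(ne_i+ne_j)-K(ne_i)-K(ne_j)}{n^2}+O(1/n).$$

*Proof.* Let $X\ge q$ coordinatewise and put $L(k)=E\,e^{-k^\top X}$. Since $0<L(k)^n\le L(nk)\le e^{-nk^\top q}$, we have $K(nk)=n^2k^\top\Sigma k/2+O(n)$. Apply this with $k=e_i+e_j$, $e_i$ and $e_j$. □

A linear change of variables settles which convex support restrictions give identifiability.

**Corollary 3.2.** *Fix a nonempty closed convex set $C\subset\mathbb{R}^p$. Model (1.1) is identifiable in $\{P:\operatorname{supp}(P)\subset C\}\times\Theta_p$ if and only if $C$ contains no line.*

*Proof.* Suppose that $C$ contains the line $x+\mathbb{R}v$, $v\ne0$. Then identifiability fails, because

$$N_p(x,vv^\top)*N_p(0,I)=\delta_x*N_p(0,I+vv^\top),$$

where $\delta_x$ is the point mass at $x$.

Suppose now that $C$ contains no line. The set $C$ is the intersection of the half-spaces $\{x:a^\top x\ge b\}$ that contain it. Their normals $a$ span $\mathbb{R}^p$, since a nonzero vector orthogonal to all of them would be the direction of a line in $C$. Take $p$ linearly independent normals as the rows of a matrix $A$. Then $P^{AX}\in\mathcal{P}_p^+$, so Theorem 2.1 applied to $AW$ identifies $P^{AX}$ and $A\Sigma A^\top$. As $A$ is invertible, these determine $P^X$ and $\Sigma$. □

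In [5, Section 7] it is also asked which non-Gaussian error families give an identifiable model. Our method answers this for univariate scale families with a light left tail, when $X$ is bounded from below.

**Proposition 3.1.** *Let $V$ be a real random variable of known law, with $M(t)=E\,e^{-tV}<\infty$ for all $t\ge0$. The model $W=X+\sigma V$, with $X$ independent of $V$ and $(P^X,\sigma)\in\mathcal{P}_1^+\times(0,\infty)$, is identifiable if and only if the support of $V$ is unbounded from below.*

*Proof.* If $V$ is bounded from below, the parameters $(P^V,2)$ and $(P^{2V},1)$ are admissible and give the same law of $W$.

Otherwise, let $(P^X,\sigma)$ and $(P^{\tilde X},r\sigma)$ give the same law, labelled so that $r\ge1$. Translate $X,\tilde X$ and define $L,\tilde L$ as in the proof of Theorem 2.1. By Jensen's inequality,

$$M(\sigma n)\ge L(n)M(\sigma n)=\tilde L(n)M(r\sigma n)\ge\tilde L(1)^nM(\sigma n)^r.$$

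If $r>1$, it follows that $M(\sigma n)^{1/n}\le\tilde L(1)^{-1/(r-1)}$ for all $n\ge1$. This is impossible, because for every $c>0$,

$$M(\sigma n)^{1/n}\ge e^{\sigma c}\Pr(V\le-c)^{1/n}\longrightarrow e^{\sigma c}.$$

Hence $r=1$ and $L=\tilde L$. The last paragraph of the proof of Theorem 2.1 then gives $P^X=P^{\tilde X}$. □

## 4. Discussion and future research

The proof in [5] begins with a lemma that places the marginal laws in the class of [9]. It then integrates out conditional densities and applies [9] to each error variance. For the covariance, it adds an auxiliary constant to obtain positive variances and applies [9] a third time. Fourier inversion finally identifies the law. In our proof, (2.2) and (2.3) replace everything before that last step, and the Weierstrass theorem replaces the inversion.

The route of [5] can itself be shortened by working with $k^\top X$ throughout. If $k^\top Dk>0$, cancelling characteristic functions shows that $k^\top X$ has a nondegenerate Gaussian convolution factor, contrary to its lower bound. That version still needs the uniqueness theorem for characteristic functions twice: on $\mathbb{R}$ for the variance matrix, and on $\mathbb{R}^p$ for the law. The proof in Section 2 needs no uniqueness theorem for the variance matrix, and only polynomial approximation on a cube for the law. It also works under the weaker hypothesis of Remark 2.1, where there is no identity of characteristic functions to start from.

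Our results concern identifiability only. Corollary 3.1 is a statement about population quantities, and we claim nothing about its empirical version. Proposition 3.1 covers error densities proportional to $\exp(-|v|^\beta)$ with known $\beta>1$, but not Laplace or Student errors. The full characterization of error families asked for in [5] is not settled here.

## References

[1] Bertrand, A., Van Keilegom, I., and Legrand, C. (2019). Flexible parametric approach to classical measurement error variance estimation without auxiliary data. *Biometrics*, **75**, 297–307.

[2] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications, Vol. II*, 2nd ed. Wiley, New York.

[3] Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, **50**, 303–323. arXiv:2006.14226.

[4] Heyde, C. C. (1963). On a property of the lognormal distribution. *Journal of the Royal Statistical Society, Series B*, **25**, 392–393.

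[5] Kekeç, E., and Van Keilegom, I. (2022). Estimation of the variance matrix in bivariate classical measurement error models. *Electronic Journal of Statistics*, **16**, 1831–1854.

[6] Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics*, **6**, 271–292.

[7] Nguyen, H. D. (2027). Likelihood estimation of Gaussian mixtures with one mode per component. Preprint, arXiv:2612.40592.

[8] Nguyen, N. N., and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. Preprint, arXiv:2611.29836.

[9] Schwarz, M., and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. *Statistics and Probability Letters*, **80**, 236–241.
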